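\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Stability of Regression with Infinite-Dimensional Output Space}
\author{Claude}
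\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression in a vector-valued reproducing kernel Hilbert space (RKHS) when the outputs are recorded with arbitrary errors of root mean square $\eta$. For real outputs, such errors cost order $\eta^2$ in excess risk. For every bounded operator-valued kernel, we determine the large-sample minimax risk up to a factor of $9$, in terms of a shattering profile of the kernel, and we find its linear term in $\eta$ exactly. Every order $\eta^\alpha$ with $1\le\alpha\le2$ occurs, and regularised least squares always attains the optimal order. For the worst kernel we also find the joint dependence on $\eta$ and the sample size, with the sharp constant.
\end{abstract}

\section{Introduction}

Most analyses of kernel ridge regression use that the empirical and population covariance operators are close in operator norm. Park and Muandet \cite{PM} do without this. Their outputs lie in a Hilbert space and have second moment at most $M$, and their kernel is only bounded in operator norm, by $B$. For targets of squared RKHS norm at most $C$ they state the uniform rate $n^{-1/4}$, and optimising their bound gives $n^{-1/3}$. The exponent can be raised to $1/2$ by leave-one-out and stability arguments \cite{Zhang,AK,MR}. Optimal rates are known for trace-class kernels \cite{CDV} and for kernels of the form $k\,\Id$ \cite{Li,Meunier}. This may suggest that the real-valued theory carries over to all bounded kernels.

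We show that one basic part of it does not, and we determine how much is lost for each kernel. An infinite-dimensional output is usually discretised, compressed or estimated before use, often by a procedure that looks at the whole sample. Suppose that this leaves errors of root mean square at most $\eta$. For real outputs the excess risk is then $\mathcal O(n^{-1/2}+\eta^2)$. For a general bounded kernel, Theorem \ref{Tmain} shows that the large-sample minimax risk lies between $\frac14C\lambda$ and $\frac94C\lambda$, where
\[C\lambda^2=\eta^2\,\Psi(\lambda)\]
and $\Psi$ is a shattering profile of the kernel. For the kernel that describes a vibrating string, this is of order $\eta$, however large the sample. Theorem \ref{Trate} shows that, in the generality of \cite{PM}, the best possible bound on the expected excess risk of any estimator is
\[\Big(\frac12+o(1)\Big)\sqrt{BC\Big(\frac Mn+\eta^2\Big)}\qquad\text{as }n\to\infty,\ \eta\to0.\]

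Worst-case errors are the usual noise model in regularisation theory \cite{EHN}. Stability of least squares under random sampling is studied in \cite{CDL,Chkifa}, for finite-dimensional approximation spaces. The closest work for operator-valued kernels is that of Wang and Jones \cite{WJ}, who give pointwise upper bounds under bounded errors for a fixed design. We know of no earlier lower bound beyond order $\eta^2$ in our setting. Our diagonal examples are relatives of the example of Shalev-Shwartz et al.\ \cite{SSSS}, in which learning is possible without uniform convergence. It is known for testing and for distribution learning that sample-dependent corruptions can do more harm than independent ones \cite{Canonne,BV,LBK}. Like \cite{LBK}, we hide the construction in a domain so large that the sample has no repeated points.

\section{Notation, Background and Problem Set-Up}

Let $\cX$ be a measurable space with measurable singletons, and let $\cY$ be a real separable Hilbert space. Let $\cH$ be a vector-valued RKHS of measurable functions $\cX\to\cY$, with evaluation operators $S_xf=f(x)$ and kernel $K(x,x')=S_xS_{x'}^*$.

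\begin{assumption}\label{A}
The space $\cH$ is separable, and $B=\sup_x\|K(x,x)\|_\op$ is positive and finite.
\end{assumption}

This assumption is in force throughout. Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ copies of $(X,Y)$, and write
\[A_x=S_x^*S_x,\qquad T=\E[A_X],\qquad T_n=\frac1n\sum_{i=1}^nA_{X_i}.\]
These are positive operators on $\cH$ of norm at most $B$, the expectation being taken weakly. We write $\|\cdot\|_2$ for the norm of $L^2(\cX,P_X;\cY)$ and $\|\cdot\|_n$ for its empirical version, so that $\|f\|_2^2=\langle f,Tf\rangle_\cH$ and $\|f\|_n^2=\langle f,T_nf\rangle_\cH$. Following \cite[Theorem 3.5]{PM}, for $M,C>0$ we let $\cP(M,C)$ be the class of distributions with
\[\E\|Y\|_\cY^2\le M,\qquad \E[Y\mid X]=f^*(X)\ \text{ for some }f^*\in\cH\text{ with }\|f^*\|_\cH^2\le C.\]
The excess risk of a function $f$ is $\|f-f^*\|_2^2$. We do not assume that $\cH$ is dense in $L^2$; see Remark \ref{Rdense}.

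\subsection{Regularised Least-Squares Regression with Inexact Outputs}

\begin{definition}
An \emph{$\eta$-perturbation} is a family $e_1,\dots,e_n$ of $\cY$-valued random variables, with arbitrary dependence on the sample, such that $\frac1n\sum_i\|e_i\|_\cY^2\le\eta^2$ almost surely. The \emph{minimax risk} is
\[\cR_n(\eta)=\inf_{\hat f}\ \sup_{P\in\cP(M,C)}\ \sup_{e}\ \E\|\hat f-f^*\|_2^2.\]
Here $e$ ranges over $\eta$-perturbations, and $\hat f(x)$ is any measurable function of $x$ and the data $(X_i,Y_i+e_i)_{i\le n}$.
\end{definition}

The estimator may depend on $K$, $M$, $C$ and $\eta$, and need not lie in $\cH$. For $\lambda>0$, put $G=(T_n+\lambda\Id)^{-1}$ and
\[\hat f_\lambda=G\,\frac1n\sum_{i=1}^nS_{X_i}^*Y_i,\qquad g_\lambda=G\,\frac1n\sum_{i=1}^nS_{X_i}^*e_i,\qquad f_\lambda=(T+\lambda\Id)^{-1}Tf^*.\]
Regularised least squares returns $\hat f_\lambda$ on the exact data, and $\tilde f_\lambda=\hat f_\lambda+g_\lambda$ on the perturbed data.

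\begin{lemma}\label{Lbasic}
For every $P\in\cP(M,C)$ and every $\eta$-perturbation,
\begin{enumerate}[(i)]
\item $\E\|\hat f_\lambda-f_\lambda\|_\cH^2\le BM/(n\lambda^2)$;
\item $\|f_\lambda-f^*\|_2^2\le C\lambda/4$ and $\|T(f_\lambda-f^*)\|_\cH^2\le C\lambda^2$;
\item $\|g_\lambda\|_n^2+\lambda\|g_\lambda\|_\cH^2\le\eta^2$ and $\|g_\lambda\|_\cH^2\le\eta^2/(4\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the second-moment estimate in the proof of \cite[Proposition 3.2]{PM}. For (ii), use $f_\lambda-f^*=-\lambda(T+\lambda\Id)^{-1}f^*$, together with $t/(t+\lambda)^2\le1/(4\lambda)$ and $t/(t+\lambda)\le1$ for $t\ge0$. For (iii), the definition of $g_\lambda$ gives
\[\|g_\lambda\|_n^2+\lambda\|g_\lambda\|_\cH^2=\frac1n\sum_{i=1}^n\langle e_i,g_\lambda(X_i)\rangle_\cY\le\eta\|g_\lambda\|_n.\]
Hence $\|g_\lambda\|_n\le\eta$, and $\lambda\|g_\lambda\|_\cH^2\le\max_z(\eta z-z^2)=\eta^2/4$.
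\end{proof}

So $g_\lambda$ is small on the sample. It need not be small on the population.

\begin{example}[String Kernel]\label{Estring}
Let $\cX=[0,\pi]$, let $(y_l)_{l\ge1}$ be an orthonormal basis of $\cY$, and let
\[K(x,x')=\sum_{l\ge1}\sin(lx)\sin(lx')\,y_l\otimes y_l.\]
Then $B=1$, and the functions $\phi_l(x)=\sin(lx)y_l$ form an orthonormal basis of $\cH$. If $(y_l)$ is the sine basis of $L^2[0,\pi]$, then $f(x)$ is the shape at time $x$ of a vibrating string.

Let $X$ be uniform and $Y=0$. Then $T=\frac12\Id$, whereas $T_n$ is diagonal with entries $t_l=\frac1n\sum_i\sin^2(lX_i)$. By Kronecker's theorem, these are almost surely dense in $[0,1]$. Given $\lambda\le1$, pick $l$ with $t_l$ close to $\lambda$, and let $e_i=\eta\,\phi_l(X_i)/\sqrt{t_l}$. The excess risk of $\tilde f_\lambda$ is $\eta^2t_l/(2(t_l+\lambda)^2)$, which is close to $\eta^2/(8\lambda)$. It therefore diverges along every sequence $\lambda_n\to0$, however small $\eta>0$ is.
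\end{example}

\subsection{The Shattering Profile}

We use the fixed-level form of scale-sensitive shattering \cite{ABCH}, applied to the functions $\|f(\cdot)\|_\cY^2$.

\begin{definition}
Let $0<u<v$. A finite set $F\subseteq\cX$ is \emph{$(u,v)$-shattered} if, for every $U\subseteq F$, there is $f_U$ in the unit ball of $\cH$ with
\[\|f_U(x)\|_\cY^2\ge v\ \text{ for }x\in U,\qquad\|f_U(x)\|_\cY^2\le u\ \text{ for }x\in F\setminus U.\]
The \emph{shattering profile} $\Psi(u)$ is the supremum of those $v>u$ for which arbitrarily large sets are $(u,v)$-shattered. If there is no such $v$, we set $\Psi(u)=u$.
\end{definition}

Clearly $u\le\Psi(u)\le\max(u,B)$, and $\Psi$ is nondecreasing. Multiplying each $f_U$ by a constant less than one shows that $\Psi(u)/u$ is nonincreasing. Hence $\Psi$ is continuous, and $\Psi(u)/u^2$ decreases strictly from $\infty$ to $0$. For $\eta>0$ we may therefore define $\lambda_\eta>0$ and $\Psi_0$ by
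\[C\lambda_\eta^2=\eta^2\,\Psi(\lambda_\eta),\qquad\Psi_0=\lim_{u\to0}\Psi(u).\]
If $\eta^2\le BC$, then $\eta^2\le C\lambda_\eta\le\eta\sqrt{BC}$.

\begin{lemma}\label{Lprofiles}
\begin{enumerate}[(i)]
\item If $\sup_x\|K(x,x)\|_\HS<\infty$ (for instance, if $\dim\cY<\infty$), or if $K=k\,\Id$ for a scalar kernel $k$, then $\Psi(u)=u$.
\item The string kernel has $\Psi=1$ on $(0,1]$.
\item For every concave nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi(1)=1$, there is a kernel on $[0,\pi]$ with $B=1$ and $\Psi=\psi$ on $(0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(i)]
\item Let $x_1,\dots,x_N$ be $(u,v)$-shattered, and let $\varepsilon_i$ be independent random signs. Testing against $f_U$ with $U=\{x_i:\varepsilon_i=1\}$ gives
\[\frac{N(v-u)}2\le\E\Big\|\sum_i\varepsilon_iA_{x_i}\Big\|_\op.\]
In the first case the right-hand side is at most $\sqrt N\sup_x\|K(x,x)\|_\HS$, so $N$ is bounded. In the second case $A_x$ is the corresponding operator for $k$ tensored with $\Id$, and tensoring does not change the norm of the sum.
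\item Let $F$ consist of points $\pi/q$, for finitely many odd primes $q$, and let $U\subseteq F$. By the Chinese remainder theorem, there is $l\ge1$ with $l\equiv(q-1)/2\pmod q$ when $\pi/q\in U$, and $l\equiv0\pmod q$ when $\pi/q\in F\setminus U$. Then $\|\phi_l(\pi/q)\|_\cY^2$ equals $\cos^2(\pi/(2q))$ on $U$ and $0$ on $F\setminus U$. Now take all the primes large.
\item Index an orthonormal basis of $\cY$ by pairs $(r,l)$, with $r\in(0,1]$ rational and $l\ge1$. Let $\cH$ have the orthonormal basis
\[\phi_{r,l}(x)=\big(r+(\psi(r)-r)\sin^2(lx)\big)^{1/2}y_{r,l}.\]
As in (ii), $\Psi(r)\ge\psi(r)$, so $\Psi\ge\psi$ by continuity. Conversely, let $f=\sum\theta_{r,l}\phi_{r,l}$ lie in the unit ball. By Jensen's inequality, for all $x$ and $x'$,
\[\|f(x')\|_\cY^2\le\sum\theta_{r,l}^2\,\psi(r)\le\psi\Big(\sum\theta_{r,l}^2\,r\Big)\le\psi\big(\|f(x)\|_\cY^2\big).\]
So no two points are $(u,v)$-shattered when $v>\psi(u)$.\qedhere
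\end{enumerate}
\end{proof}

\begin{remark}
The profile does not measure compactness of the inclusion $\cH\to L^2$. The non-compact example $k\,\Id$ of \cite{PM} has the smallest possible profile. On the other hand, let $\cX$ be the family of finite subsets of $\mathbb N$, and let $K(x,x')$ be the projection onto $\operatorname{span}\{y_l:l\in x\cap x'\}$. Each $K(x,x)$ has finite rank, so the inclusion is always compact \cite[Proposition 4.8]{CDT}. Yet the functions $x\mapsto\one_{l\in x}\,y_l$ show that $\Psi=1$ on $(0,1]$.
\end{remark}

\section{Minimax Stability}

Proposition \ref{Pcompare} shows that $\Psi$ limits how much larger a function can be on the population than on the sample. Proposition \ref{Plower} shows that, when $\Psi$ allows a large discrepancy, no estimator can avoid paying for it. Theorem \ref{Tmain} combines the two.

\begin{proposition}[Norm Comparison]\label{Pcompare}
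Fix $u>0$. There are random variables $\Delta_n\ge0$, depending on $P_X$ and the inputs, such that $\sup_{P_X}\E[\Delta_n]\to0$ and
\[\|f\|_2^2\le\frac{\Psi(u)}u\|f\|_n^2+\big(\Psi(u)+\Delta_n\big)\|f\|_\cH^2\qquad\text{for all }f\in\cH.\]
\end{proposition}
\begin{proof}
Put $\kappa=\Psi(u)$ and $L=\kappa/u\ge1$. For $z>0$ we have $\Psi(z)\le\max(\kappa,Lz)<\kappa+Lz$, so the $(z,\kappa+Lz)$-shattered sets have bounded size. Let $f$ range over a countable dense subset of the unit ball that contains $0$, and define
\[D_n(z)=\sup_f\Big[P\big(\|f(X)\|_\cY^2\ge\kappa+Lz\big)-\frac1n\#\big\{i:\|f(X_i)\|_\cY^2>z\big\}\Big]\in[0,1].\]
Replacing the probability by the frequency in an independent sample $X_1',\dots,X_n'$ can only increase $\E[D_n(z)]$. Swapping each pair $X_i,X_i'$ according to a random sign $\varepsilon_i$ then leaves the expectation unchanged. Fix the $2n$ points, and let $\mathcal V$ be the family of subsets of them given by Lemma \ref{Ldisamb}. After the swaps, the supremum is at most
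\[\max_{V\in\mathcal V}\frac1n\sum_{i=1}^n\varepsilon_i\big(\one_V(X_i')-\one_V(X_i)\big),\]
whose mean over the signs is at most $\sqrt{2\log|\mathcal V|/n}=\mathcal O(\log n/\sqrt n)$. Thus $\E[D_n(z)]\to0$ for each $z$, uniformly in $P_X$.

For $f$ in the dense subset,
\[\|f\|_2^2\le\kappa+L\int_0^BP\big(\|f(X)\|_\cY^2\ge\kappa+Lz\big)\,dz\le\kappa+L\|f\|_n^2+\Delta_n,\qquad\Delta_n=L\int_0^BD_n(z)\,dz.\]
Continuity and homogeneity give the stated inequality on all of $\cH$. By dominated convergence, $\E[\Delta_n]\to0$ along any sequence of marginals, and hence uniformly.
\end{proof}

The functions $f_U$ that witness shattering may be strongly correlated, and their values are controlled from one side only. For the lower bound we replace them by random functions that have exactly prescribed second moments and no preferred direction.

\begin{lemma}\label{Lspread}
Let $0<u<u_0<v_0<\Psi(u)-u$, $N\in\mathbb N$ and $\delta>0$. There is a set $F$ of $N$ points and, for each $U\subseteq F$, a symmetric, finitely supported distribution $\mu_U$ on the unit ball of $\cH$, such that $h\sim\mu_U$ satisfies
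\[\big\|\E[h\otimes h]\big\|_\op\le\delta,\qquad\E\|h(x)\|_\cY^2=\begin{cases}v_0,&x\in U,\\u_0,&x\in F\setminus U.\end{cases}\]
\end{lemma}
\begin{proof}
Choose $v$ with $v_0+u<v<\Psi(u)$. For a large integer $L$, take a $(u,v)$-shattered set of $NL$ points, and split it into $L$ blocks of size $N$. Let $W$ be a uniformly random subset of the whole set. For a block $F$ and $U\subseteq F$, put
\[\Sigma=\E[f_W\otimes f_W],\qquad\Sigma_U=\E[f_W\otimes f_W\mid W\cap F=U].\]
The intersections of $W$ with different blocks are independent. So, as $F$ varies, the random operators $\Sigma_{W\cap F}-\Sigma$ are the projections of $f_W\otimes f_W$ onto mutually orthogonal subspaces of the space of square-integrable random Hilbert--Schmidt operators. By Bessel's inequality, some block $F$ has $\E\|\Sigma_{W\cap F}-\Sigma\|_\HS^2\le1/L$. For this block,
\[\|\Sigma_U-\Sigma\|_\HS\le\zeta:=\sqrt{2^N/L}\qquad\text{for all }U\subseteq F.\]

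Let $\Pi$ be the spectral projection of $\Sigma$ for the eigenvalues above $\delta/2$, and let $\Pi^\perp=\Id-\Pi$. Since $\tr\Sigma\le1$, the rank of $\Pi$ is at most $2/\delta$. Let $\nu_U$ be the distribution of $\pm\Pi^\perp f_W$ given $W\cap F=U$, with an independent random sign. Its covariance $\Gamma_U=\Pi^\perp\Sigma_U\Pi^\perp$ has operator norm at most $\delta/2+\zeta$, and
\[\Gamma_U=\Sigma_U-\Pi\Sigma-\big[\Pi(\Sigma_U-\Sigma)+\Pi^\perp(\Sigma_U-\Sigma)\Pi\big].\]
The bracket has trace norm at most $2\zeta\sqrt{2/\delta}$. Write $z_U(x)=\tr(A_x\Gamma_U)$ for the mean of $\|h(x)\|_\cY^2$ under $\nu_U$, and put $r_x=\tr(A_x\Pi\Sigma)\ge0$. Then
\[\big|z_U(x)-\tr(A_x\Sigma_U)+r_x\big|\le\zeta':=2B\zeta\sqrt{2/\delta}.\]
By shattering, $\tr(A_x\Sigma_U)$ is at least $v$ on $U$ and at most $u$ on $F\setminus U$. Since $z_\emptyset(x)\ge0$, we get $r_x\le u+\zeta'$. Hence, once $L$ is large, $\|\Gamma_U\|_\op\le\delta$ and
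\[z_U\ge v-u-2\zeta'\ge v_0\ \text{ on }U,\qquad z_U\le u+\zeta'\le u_0\ \text{ on }F\setminus U.\]

Finally, the convex hull of the vectors $z_U\in\mathbb R^F$ contains the cube $[u_0,v_0]^F$. Indeed, given $c\in\mathbb R^F$, the set $U=\{x:c_x>0\}$ satisfies $\langle c,z_U\rangle\ge\langle c,z\rangle$ for every $z$ in the cube, so no point of the cube can be strictly separated from the hull. Suitable mixtures of the $\nu_U$ therefore have all the required properties.
\end{proof}

In the next proof the target is a sum of many weak components, each of which is large with probability about $p$ under $P_X$. The perturbation adds decoy components. On the sample these look like the true ones, but they are large on almost all of the population. An estimator must either lose true components or keep decoys.

\begin{proposition}[Lower Bound]\label{Plower}
Let $\eta,u,\tau>0$ and $w=\Psi(u)-u$. Suppose that $w>\max(u,\tau)$ and $C(\tau+u)\le M$. Then, for every $n$,
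\[\cR_n(\eta)\ge r^*:=\Big(\frac1{C\tau}+\frac{\tau+u}{\eta^2w}\Big)^{-1}.\]
More precisely, let $r<r^*$. There is a prior on finitely many distributions in $\cP(M,C)$ with $Y=f^*(X)$, each equipped with a perturbation satisfying $\max_i\|e_i\|_\cY\le\eta$, under which every estimator has average risk at least $r$.
\end{proposition}
\begin{proof}
Choose $v_0\in(\max(u,\tau),w)$ and $s\in(0,1)$ such that
\[r_1:=\Big(\frac1{sC\tau}+\frac{\tau+u}{s^2\eta^2v_0}\Big)^{-1}>r.\]
Let $p=\tau/v_0\in(0,1)$. Choose $u_0\in(u,v_0)$ so close to $u$ that $t:=pv_0+(1-p)u_0\le\tau+u$. For an integer $m$, define $a>0$ and $\beta\in(0,1)$ by
\[a^2m(1-\beta)=sC,\qquad a^2m\beta=s\eta^2/t.\]
Neither $\beta$ nor $a^2m$ depends on $m$. Take $F$ and $(\mu_U)$ from Lemma \ref{Lspread}, with $\delta=1/m$ and with $N=N(m)$ chosen in Step 2. We shall let $m\to\infty$, with $n$ fixed.

\emph{Step 1: the prior and the perturbation.} Let $\mathbb P$ be the law of the following experiment, in which the choices at each stage are made independently.
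\begin{enumerate}[(a)]
\item Put each $j\le m$ in a set $J$ with probability $1-\beta$. For $j\in J$, put each point of $F$ in $U_j$ with probability $s$, and draw $h_j\sim\mu_{U_j}$. Define $f_J=a\sum_{j\in J}h_j$ and, for $x\in F$,
\[\rho(x)=\prod_{j\in J:\,x\in U_j}\frac ps\ \prod_{j\in J:\,x\notin U_j}\frac{1-p}{1-s},\qquad Z=\frac1N\sum_{x\in F}\rho(x),\qquad P_X(\{x\})=\frac{\rho(x)}{NZ}.\]
\item Draw $X_1,\dots,X_n$ and a test point $X$ from $P_X$.
\item For $j\notin J$, put each point of $\{X_1,\dots,X_n\}$ in $U_j$ with probability $p$, and every other point of $F$ with probability $s$. Draw $h_j\sim\mu_{U_j}$, and let $e_i=a\sum_{j\notin J}h_j(X_i)$.
\end{enumerate}
Let $\Omega_0$ be the event that $\|f_J\|_\cH^2\le C$, $\|f_J\|_2^2\le M$ and $\max_i\|e_i\|_\cY\le\eta$. We take $f^*=f_J$ if the first two conditions hold, and $f^*=0$ otherwise. We use the errors $e_i$ on $\Omega_0$, and zero errors otherwise. Stage (c) does not use $X$, so this defines a prior and perturbations of the required kind. On $\Omega_0$, the observed outputs are $a\sum_{j\le m}h_j(X_i)$.

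\emph{Step 2: an ideal experiment.} Define a law $\mathbb Q$ as follows. Draw $J$ as before and, independently, a uniformly random tuple $(X_1,\dots,X_n,X)$ of distinct points of $F$. Let the events $x\in U_j$ be independent. They have probability $p$ if $x\in\{X_1,\dots,X_n\}$, or if $x=X$ and $j\in J$, and probability $s$ otherwise. Then draw $h_j\sim\mu_{U_j}$, and define all other quantities by the same formulae.

The factor $\rho(x)$ changes the probability of $x\in U_j$ from $s$ to $p$, for each $j\in J$. Therefore every outcome $\omega$ in the support of $\mathbb Q$ has
\[\frac{\mathbb P(\omega)}{\mathbb Q(\omega)}=Z^{-(n+1)}\prod_{i=0}^n\Big(1-\frac iN\Big).\]
Under $\mathbb Q$, condition on $J$ and the $n+1$ points. At the remaining points, the $\rho(x)$ are i.i.d.\ with $\E[\rho(x)]=1$ and $\E[\rho(x)\one_{x\in U_j}]=p$ for $j\in J$. Also, $\rho$ has a bound independent of $N$. So, as $N\to\infty$, we have $Z\to1$ and $P_X(U_j)\to p$ for $j\in J$, in probability. We fix $N$ so large that the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $1/m$, and
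\[\mathbb Q\big(|P_X(U_j)-p|>1/m\text{ for some }j\in J\big)\le1/m.\]

\emph{Step 3: the constraints hold.} Under $\mathbb Q$, condition on $J$, the points and the sets $U_j$. The $h_j$ are then independent and symmetric, lie in the unit ball, and have covariances of norm at most $1/m$. So, for any index set $I$ and any self-adjoint $A$,
\begin{equation}\label{Evar}
\operatorname{Var}\Big\langle a\sum_{j\in I}h_j,\ A\,a\sum_{j\in I}h_j\Big\rangle_\cH\le a^4\|A\|_\op^2\Big(m+4\binom m2\frac1m\Big)\le3a^4m\|A\|_\op^2,
\end{equation}
and $a^4m\to0$. Taking $A=\Id$, $T$ and $A_{X_i}$ shows that $\|f_J\|_\cH^2$, $\|f_J\|_2^2$ and $\|e_i\|_\cY^2$ concentrate around their conditional means. The first mean is at most $a^2|J|$, and the other two are
\[a^2\sum_{j\in J}\big(u_0+(v_0-u_0)P_X(U_j)\big)\qquad\text{and}\qquad a^2\sum_{j\notin J}\big(u_0+(v_0-u_0)\one_{X_i\in U_j}\big).\]
By the law of large numbers over $j$, these three quantities converge in probability to $sC<C$, $sCt<M$ and $s\eta^2<\eta^2$ respectively. Hence $\mathbb Q(\Omega_0)\to1$.

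\emph{Step 4: the Bayes risk.} Let $O$ consist of the $n+1$ points and all the pairs $(U_j,h_j)$. Put $\alpha_1=(1-\beta)p$ and $\alpha_0=\beta s$, so that $\mathbb Q(X\in U_j)=\alpha_0+\alpha_1$. Under $\mathbb Q$, the events $j\in J$ are independent given $O$. When $X\in U_j$, the conditional probability of $j\in J$ is $\alpha_1/(\alpha_0+\alpha_1)$. So every function $\hat y$ of $O$ satisfies
\begin{align*}
\E_{\mathbb Q}\|\hat y-f_J(X)\|_\cY^2&\ge a^2\sum_{j=1}^m\E_{\mathbb Q}\big[\operatorname{Var}(\one_{j\in J}\mid O)\,\|h_j(X)\|_\cY^2\big]\\
&\ge a^2mv_0\,\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}=\Big(\frac1{sC\tau}+\frac t{s^2\eta^2v_0}\Big)^{-1}\ge r_1.
\end{align*}

Now take any estimator. Apply it to the data $(X_i,a\sum_{j\le m}h_j(X_i))_{i\le n}$, evaluate it at $X$, and let $\hat y$ be the projection of the result onto the ball of radius $\sqrt{BC}$ in $\cY$. This is a function of $O$. Put $\ell=\|\hat y-f_J(X)\|_\cY^2$. On $\Omega_0$ the ball contains $f_J(X)$, so $\ell$ is at most the loss of the estimator, and at most $4BC$. The average risk is therefore at least
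\[\E_{\mathbb P}[\ell\,\one_{\Omega_0}]\ge\E_{\mathbb Q}[\ell\,\one_{\Omega_0}]-\frac{4BC}m\ge r_1-\sqrt{\E_{\mathbb Q}[\ell^2]\,\mathbb Q(\Omega_0^c)}-\frac{4BC}m.\]
The conditional mean of $\|f_J(X)\|_\cY^2$ in Step 3 is at most $a^2mB$. Together with \eqref{Evar} for $A=A_X$, this bounds $\E_{\mathbb Q}[\ell^2]$ uniformly in $m$ and in the estimator. So the right-hand side exceeds $r$ for large $m$.
\end{proof}

\begin{theorem}[Minimax Stability]\label{Tmain}
Let $K$ be any kernel satisfying Assumption \ref{A}.
\begin{enumerate}[(i)]
\item If $0<\eta<\sqrt{BC}$ and $2\eta\sqrt{BC}\le M$, then
\[\tfrac14C\lambda_\eta\le\inf_n\cR_n(\eta)\le\limsup_{n\to\infty}\cR_n(\eta)\le\tfrac94C\lambda_\eta.\]
\item As $\eta\to0$, both $\inf_n\cR_n(\eta)$ and $\limsup_n\cR_n(\eta)$ equal $\frac12\eta\sqrt{C\Psi_0}+o(\eta)$.
\end{enumerate}
The upper bounds hold for regularised least squares. In particular, a large-sample risk of order $\eta^2$ is achievable if and only if $\Psi(u)=\mathcal O(u)$ as $u\to0$.
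\end{theorem}
\begin{proof}
Write $\tilde f_\lambda-f^*=(\hat f_\lambda-f_\lambda)+(f_\lambda-f^*)+g_\lambda$. For fixed $\lambda$, the first term tends to zero in mean square by Lemma \ref{Lbasic}(i). This limit and those below are uniform in $P$ and $e$.
\begin{enumerate}[(i)]
\item Let $\lambda=\lambda_\eta$. Proposition \ref{Pcompare} with $u=\lambda$, and Lemma \ref{Lbasic}(iii), give
\[\E\|g_\lambda\|_2^2\le\frac{\Psi(\lambda)}\lambda\eta^2+\frac{\eta^2}{4\lambda}\E[\Delta_n]\longrightarrow C\lambda.\]
By Lemma \ref{Lbasic}(ii) and the triangle inequality, the limiting risk is at most $(\frac12+1)^2C\lambda$.

For the lower bound, suppose first that $\Psi(\lambda)\ge3\lambda$. Since $2C\lambda\le2\eta\sqrt{BC}\le M$, Proposition \ref{Plower} applies with $u=\tau=\lambda$. We have $w\ge\frac23\Psi(\lambda)$, so $2\lambda/(\eta^2w)\le3/(C\lambda)$ and $r^*\ge C\lambda/4$.

If instead $\Psi(\lambda)<3\lambda$, then $C\lambda<3\eta^2$. Choose $x$ and $f$ with $\|f\|_\cH^2\le C$ and $\|f(x)\|_\cY=\eta$. The two point masses at $(x,\pm f(x))$, with $e_i=-Y_i$, produce the same data. Hence $\cR_n(\eta)\ge\eta^2>C\lambda/3$.

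\item Fix $u>0$ and let $\lambda=\eta\sqrt{\Psi(u)/C}$. Expand $\|(f_\lambda-f^*)+g_\lambda\|_2^2$, and bound the cross term by $2\|T(f_\lambda-f^*)\|_\cH\|g_\lambda\|_\cH$. By Lemma \ref{Lbasic} and Proposition \ref{Pcompare},
\[\limsup_{n\to\infty}\cR_n(\eta)\le\frac{C\lambda}4+\eta\sqrt{C\lambda}+\frac{\Psi(u)}u\eta^2+\frac{\Psi(u)\eta^2}{4\lambda}=\frac\eta2\sqrt{C\Psi(u)}+\mathcal O(\eta^{3/2}).\]
Divide by $\eta$, let $\eta\to0$, and then let $u\to0$.

For the lower bound we may assume $\Psi_0>0$. Put $\tau=\eta\sqrt{\Psi_0/C}$, with $\eta$ so small that $\tau<\Psi_0$ and $C\tau<M$. Letting $u\to0$ in Proposition \ref{Plower} gives $\cR_n(\eta)\ge C\tau/2$ for every $n$.
\end{enumerate}
The last claim follows from (i), because $C\lambda_\eta/\eta^2=\Psi(\lambda_\eta)/\lambda_\eta$ and $\lambda_\eta\to0$ as $\eta\to0$.
\end{proof}

By Lemma \ref{Lprofiles}, the order is $\eta^2$ for finite-dimensional outputs and for $k\,\Id$, and it is $\eta$ for the string kernel. The profiles $\psi(u)=u^\gamma$, $0<\gamma<1$, give all the intermediate orders $\eta^{2/(2-\gamma)}$.

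\begin{remark}
The dependence of the errors on the whole sample is essential. If the triples $(X_i,Y_i,e_i)$ are i.i.d., then the errors move the regression function, and hence $f_\lambda$, by at most $\eta$ in $L^2$. The limiting risk is then at most $(\eta+\frac12\sqrt{C\lambda})^2$ for every kernel, by \cite[Proposition 3.2]{PM}. Note also that the hard marginals in Proposition \ref{Plower} depend on $n$ and are unknown to the estimator. We make no claim about the minimax risk for a fixed marginal.
\end{remark}

\subsection{Sharp Uniform Rates in the Well-Specified Case}

We now let $n$ and $\eta$ vary together, and ask for the best bound that depends on the kernel only through $B$, as in \cite[Theorem 3.5]{PM}. The first inequality below adapts the exchangeability argument of Mourtada and Rosasco \cite{MR}. The second, for which we add many points at once, shows that the statistical error is almost orthogonal to $g_\lambda$.

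\begin{lemma}\label{Lghost}
Let $B\le1$ and $n\lambda\ge1$, and let $h$ be a square-integrable $\cH$-valued function of $(X_1,Y_1)$. Then
\[\E\|Gh\|_2^2\le\Big(1+\frac1{n\lambda}\Big)^2\frac{\E\|h\|_\cH^2}{4\lambda},\qquad\E\|TGh\|_\cH^2\le\Big(36+\frac3{n\lambda^2}\Big)\E\|h\|_\cH^2.\]
\end{lemma}
\begin{proof}
Let $T'$ be the average of $A_x$ over $m\ge1$ fresh inputs. Put $T^+=T_n+\frac mnT'$ and $z=(T^++\lambda\Id)^{-1}h$, so that $Gh=z+\frac mnGT'z$. The operator $T'$ is independent of $Gh$ and has mean $T$. Using $\|G\|_\op\le1/\lambda$ and $\|T'\|_\op\le1$, we get
\begin{align*}
\E\|Gh\|_2^2&=\E\|(T')^{1/2}Gh\|_\cH^2\le\Big(1+\frac m{n\lambda}\Big)^2\,\E\langle z,T'z\rangle_\cH,\\
\E\|TGh\|_\cH^2&\le\E\|T'Gh\|_\cH^2\le\Big(1+\frac m{n\lambda}\Big)^2\,\E\|T'z\|_\cH^2.
\end{align*}
Let $\bar T$ be the average of $A_x$ over the $n-1+m$ inputs other than $X_1$. From $\frac{n-1+m}n\bar T=T^+-\frac1nA_{X_1}$ we obtain
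\[\langle z,\bar Tz\rangle_\cH\le\frac{\|h\|_\cH^2}{4\lambda},\qquad\|\bar Tz\|_\cH\le\Big(1+\frac1{n\lambda}\Big)\|h\|_\cH\le2\|h\|_\cH.\]
The vector $z$ is a symmetric function of these $n-1+m$ inputs. Inside the expectations we may therefore regard $T'$ as an average over $m$ of them, drawn without replacement. Since $\|A_xz\|_\cH^2\le\langle z,A_xz\rangle_\cH$, this gives
\[\E\langle z,T'z\rangle_\cH=\E\langle z,\bar Tz\rangle_\cH,\qquad\E\|T'z\|_\cH^2\le\E\|\bar Tz\|_\cH^2+\frac1m\E\langle z,\bar Tz\rangle_\cH.\]
Take $m=1$ for the first claim, and $m=\lceil n\lambda\rceil\le2n\lambda$ for the second.
\end{proof}

\begin{theorem}\label{Trate}
Fix $B,M,C>0$. For $n\ge1$ and $\eta\ge0$, let
\[\lambda=\sqrt{\frac BC\Big(\frac Mn+\eta^2\Big)}.\]
There are $c,\lambda_0>0$, depending only on $B$, $M$ and $C$, such that the following hold whenever $\lambda\le\lambda_0$.
\begin{enumerate}[(i)]
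\item For every kernel bounded by $B$, every $P\in\cP(M,C)$ and every $\eta$-perturbation,
\[\E\|\tilde f_\lambda-f^*\|_2^2\le\frac{1+c\sqrt\lambda}2\sqrt{BC\Big(\frac Mn+\eta^2\Big)}.\]
\item There is a kernel bounded by $B$, not depending on $n$ or $\eta$, for which
\[\cR_n(\eta)\ge\frac{1-c\lambda}2\sqrt{BC\Big(\frac Mn+\eta^2\Big)}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
Replacing $(K,C,\lambda)$ by $(K/B,BC,\lambda/B)$, we may assume $B=1$. The leading term in both bounds is $C\lambda/2$. Note that $n\lambda^2\ge M/C$, so that $1/(n\lambda)=\mathcal O(\lambda)$.
\begin{enumerate}[(i)]
\item With $\xi_i=Y_i-f^*(X_i)$, we have $\E\|\xi_i\|_\cY^2\le M$ and
\[\hat f_\lambda-f^*=-\lambda Gf^*+\frac1n\sum_{i=1}^nGS_{X_i}^*\xi_i.\]
Given the inputs, the summands are independent and centred. Put $V=C\lambda^2+M/n$, so that $V+\eta^2=2C\lambda^2$. Lemma \ref{Lghost}, applied to $h=f^*$ and to $h=S_{X_1}^*\xi_1$, gives
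\[\E\|\hat f_\lambda-f^*\|_2^2\le\big(1+\mathcal O(\lambda)\big)\frac V{4\lambda},\qquad\E\|T(\hat f_\lambda-f^*)\|_\cH^2=\mathcal O(\lambda^2).\]
Also $\|g_\lambda\|_2^2\le\|g_\lambda\|_\cH^2\le\eta^2/(4\lambda)\le C\lambda/4$. The cross term $2\E\langle T(\hat f_\lambda-f^*),g_\lambda\rangle_\cH$ is thus $\mathcal O(\lambda^{3/2})$, and
\[\E\|\tilde f_\lambda-f^*\|_2^2\le\frac{V+\eta^2}{4\lambda}+\mathcal O(\lambda^{3/2})=\frac{C\lambda}2+\mathcal O(\lambda^{3/2}).\]

\item Let $\cX=[0,\pi]\cup\{-1\}$. Take the string kernel on $[0,\pi]$, and set $K(-1,-1)=\Id$ and $K(-1,x)=K(x,-1)=0$ for $x\in[0,\pi]$. Then $\cH$ is the orthogonal sum of the string RKHS and $\cY$. Split $C=C_1+C_2$, where $C_1=M/(n\lambda^2)$ and $C_2=\eta^2/\lambda^2$.

On $[0,\pi]$, apply Proposition \ref{Plower} with $(2C\lambda,C_2)$ in place of $(M,C)$, with $\tau=\lambda$, and with $u$ small. This gives a prior and perturbations whose Bayes risk is at least $C_2\lambda/2$, up to an arbitrarily small loss. (If $\eta=0$, use the zero function and no perturbation.)

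Draw $n$ perturbed observations from this problem. Independently with probability $\lambda$, replace each by an unperturbed observation $(-1,\theta+\xi_i)$. Here $\theta$ and the $\xi_i$ lie in a $d$-dimensional subspace of $\cY$, we require $\|\theta\|_\cY^2\le C_1$, and the $\xi_i$ are independent centred Gaussians with covariance $M'\Id/(\lambda d)$, where $M'=M-3C\lambda$. The underlying distribution has $\E\|Y\|_\cY^2\le2C\lambda+C_1\lambda+M'\le M$, so it lies in $\cP(M,C)$. The remaining errors form an $\eta$-perturbation, since each has norm at most $\eta$.

For $\theta$ we use Pinsker's argument \cite{Pinsker}. Take $C_1'<C_1$, and give $\theta$ an independent centred Gaussian prior with covariance $C_1'\Id/d$. The Bayes risk from $k$ observations is $(1/C_1'+k\lambda/M')^{-1}$. As $d\to\infty$, the probability of $\|\theta\|_\cY^2\le C_1$ tends to one while $\E\|\theta\|_\cY^4$ stays bounded. So conditioning the prior on this event lowers the Bayes risk by at most $o(1)$.

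The two priors are independent, so their Bayes risks add, with weights $1-\lambda$ and $\lambda$. The number $k$ has mean $n\lambda$. Applying Jensen's inequality, and letting $d\to\infty$ and $C_1'\to C_1$, we obtain
\[\cR_n(\eta)\ge(1-\lambda)\frac{C_2\lambda}2+\lambda\Big(\frac1{C_1}+\frac{n\lambda^2}{M'}\Big)^{-1}=(1-\lambda)\frac{C_2\lambda}2+\frac{C_1\lambda}{1+M/M'}\ge\big(1-\mathcal O(\lambda)\big)\frac{C\lambda}2.\qedhere\]
\end{enumerate}
\end{proof}

For comparison, the kernels of Lemma \ref{Lprofiles}(i) satisfy $\E\|T_n-T\|_\op=\mathcal O(n^{-1/2})$. Since $\|g_\lambda\|_2^2\le\eta^2+\|T_n-T\|_\op\,\eta^2/(4\lambda)$, the choice $\lambda=n^{-1/2}$ gives them the risk $\mathcal O(n^{-1/2}+\eta^2)$.

\begin{remark}\label{Rdense}
Assuming that $\cH$ is dense in $L^2$, as in \cite{PM}, does not allow a better bound. Replace the kernel of part (ii) by $(1-\gamma)K+\gamma Bk\,\Id$, where $k$ is a Gaussian kernel and $\gamma\in(0,1)$. The new kernel is bounded by $B$, and its RKHS is dense in $L^2(\cX,P_X;\cY)$ for every $P_X$. Its class $\cP(M,C)$ contains the class $\cP(M,(1-\gamma)C)$ of $K$. So the leading term of the lower bound changes only by the factor $\sqrt{1-\gamma}$, which is arbitrarily close to one.
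\end{remark}

\appendix
\section{Disambiguation of Partial Concept Classes}

Proposition \ref{Pcompare} uses the quasi-polynomial Sauer--Shelah lemma of Alon, Hanneke, Holzman and Moran \cite{AHHM}. We give their statement and proof in our notation. For related results on learning at the exact scale of shattering, see \cite{Aiyer}.

\begin{lemma}[\cite{AHHM}]\label{Ldisamb}
Suppose that no set of more than $d$ points is $(u,v)$-shattered, and let $F\subseteq\cX$ have $N$ points. There is a family $\mathcal V$ of at most $(N+1)^{d\log_2(N+1)}$ subsets of $F$ such that, for every $f$ in the unit ball of $\cH$, some $V\in\mathcal V$ satisfies
\[\{x\in F:\|f(x)\|_\cY^2\ge v\}\subseteq V\subseteq\{x\in F:\|f(x)\|_\cY^2>u\}.\]
\end{lemma}
\begin{proof}
For a subset $\mathcal G$ of the unit ball, let $\sigma(\mathcal G)$ count the subsets of $F$ that are $(u,v)$-shattered by functions in $\mathcal G$. If $\mathcal G\ne\emptyset$, then $1\le\sigma(\mathcal G)\le(N+1)^d$. Let $\mathcal G_x^0$ and $\mathcal G_x^1$ consist of the members of $\mathcal G$ whose squared norm at $x$ is at most $u$ and at least $v$ respectively. Neither shatters a set containing $x$. If both shatter a set, then $\mathcal G$ shatters it with $x$ added. Hence $\sigma(\mathcal G)\ge\sigma(\mathcal G_x^0)+\sigma(\mathcal G_x^1)$.

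Given $f$, start with $\mathcal G$ equal to the unit ball, and visit the points of $F$ in a fixed order. At $x$, let $b\in\{0,1\}$ maximise $\sigma(\mathcal G_x^b)$, with ties going to $0$. If $f\in\mathcal G_x^{1-b}$, give $x$ the label $1-b$, replace $\mathcal G$ by $\mathcal G_x^{1-b}$, and call $x$ exceptional. Otherwise give $x$ the label $b$. The set $V$ of points labelled $1$ satisfies the two inclusions, and it is determined by the set of exceptional points. Each exceptional point at least halves $\sigma(\mathcal G)$, and $f$ stays in $\mathcal G$. So there are at most $d\log_2(N+1)$ exceptional points, which gives the bound on $|\mathcal V|$.
\end{proof}

\end{document}
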